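# Root-n Nonparametric M-Estimation for Continuous Markov Random Fields Comparable to Whittle's Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary random field on $\mathbb R^2$ or $\mathbb R^3$ is observed continuously on a large region, except in a ball. We estimate the robust regression of the value at the centre of the ball on the whole surrounding surface. The field is assumed to be Markov and locally equivalent to a known Gaussian field, that of Whittle, with a relative conditional density lying between known positive bounds. Although the regressor is infinite dimensional, our estimate converges at the parametric rate and is asymptotically normal. No mixing, ergodicity, small ball or smoothness condition is imposed. The proof shows that such a field is governed by one bounded measurable function of a real variable, and that each single training window is informative about every direction on which the regression depends.

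**Keywords:** Asymptotic distribution, functional data, Markov random field, parametric rate, robust estimation, spatial prediction.

## 1. Introduction

Let $(Z_t)_{t\in\mathbb R^N}$ be a stationary random field with continuous paths, observed on a large region except in a ball $D$ centred at the origin. Given a monotone score $\psi$, the robust predictor of $Z_0$ is the zero, with respect to $\theta$, of

$$\mathbb E\left[\psi(Z_0-\theta)\mid Z_t,\ t\notin D\right].$$

We ask how accurately this predictor can be learned from the one realization at hand.

On a lattice, with finitely many neighbours as regressors, this question was treated by Biau and Cadre (2004) and, in robust form, by Gheriballah *et al.* (2010). Attouch, Chouaf and Laksaci (2012) proposed to keep the surrounding surface as a functional regressor, one of their aims being to escape the curse of dimensionality. They proved the asymptotic normality of a kernel M-estimate under mixing, and applied it to fields in which $Z_0$ depends only on a bounded neighbourhood. Their rate is $(n\phi_x(h))^{-1/2}$, where $\phi_x(h)$ is a small ball probability. Later work on functional spatial regression, such as Bouka (2026), also rests on small balls and weak dependence. For general smooth regressions on regressors of Gaussian type, the minimax rate is slower than every power of $n$ (Mas, 2012).

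We show that the picture changes when the neighbourhood assumption holds for arbitrarily thin neighbourhoods, that is, when the field is Markov. Our reference is the Gaussian Markov field of Whittle (1954), a basic model of spatial statistics (Lindgren *et al.*, 2011). For $N=2,3$, we consider all stationary Markov fields that are locally equivalent to it and whose conditional density relative to it lies between two given positive constants. Over this nonparametric class we obtain the rate $n^{-1/2}$, where $n$ is proportional to the observed volume, together with a normal limit and confidence intervals. We know of no earlier result giving even a polynomial rate for this problem.

Several earlier lines of work are related. Parametric rates from continuous observation are known for finite dimensional marginal densities (Castellana and Leadbetter, 1986) and for scalar diffusions (Kutoyants, 2004). Comets and Janžura (1998) obtained normal limits without mixing for parametric lattice fields. Gaudlitz (2023) estimated the reaction function of a stochastic partial differential equation, and Naepels and Panaretos (2026) used Markov constraints for inference on curves. Our Proposition 1 is a continuum analogue of the Hammersley–Clifford theorem (see Besag, 1974). It is related to the description of local additive functionals by Dobrushin and Kelbert (1983), but here the additive functional must first be constructed from the Markov property.

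Section 2 defines the estimate. Section 3 gives the hypotheses, the main theorem and the lemmas on which it rests. Section 4 discusses applications and limits. The remaining proofs are in the appendix.

## 2. The Spatial Estimate

Throughout, $N\in\{2,3\}$, $Z$ is the coordinate process on $C(\mathbb R^N)$, and $\mathcal F_E=\sigma(Z_t,t\in E)$. Cubes and boxes are open and parallel to the axes. A *domain* is a finite union of cubes and open balls with disjoint closures.

Let $\mu$ be the law of Whittle's field. It is centred, stationary and Gaussian, with variance one and spectral density $f(\xi)=c_N(1+|\xi|^2)^{-2}$. Its covariance $K$ is the Matérn function of order one if $N=2$, and $e^{-|t|}$ if $N=3$. We use the following standard facts (Pitt, 1971; Rozanov, 1982; Janson, 1997).

The Cameron–Martin space of $\mu$ is $H=H^2(\mathbb R^N)$, with norm proportional to $\|(1-\Delta)h\|_{L^2}$. For a domain $E$, the closure $H_E$ of $C_c^\infty(E)$ consists of the $h\in H$ that vanish off $E$. Under $\mu$,

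$$Z=m_E+G_E,\qquad m_E(t)=\mathbb E_\mu[Z_t\mid\mathcal F_{E^c}].$$

The two terms are continuous and independent, and $G_E$ has Cameron–Martin space $H_E$. The kriged surface $m_E$ solves $(1-\Delta)^2m_E=0$ in $E$. Its restriction to $\bar E$ is $\mathcal F_{E'\setminus E}$-measurable for every open $E'\supset\bar E$, and we always use such a local version.

For $x\in C(\bar E)$, let $P_0^{E,x}$ be the law of $x+G_E$ on $C(\bar E)$. For a bounded Borel function $U:\mathbb R\to\mathbb R$, put

$$A_E(U)=\int_EU(Z_t)\,dt,\qquad dP_U^{E,x}=\frac{e^{A_E(U)}}{\mathbb E_0^{E,x}e^{A_E(U)}}\,dP_0^{E,x}.$$

Let $\theta_x(U)$ be the zero of $\theta\mapsto\mathbb E_U^{D,x}\psi(Z_0-\theta)$. The functional regressor is $X=m_D|_{\bar D}$. We shall see that it carries all the information that the outside holds about $Z_0$.

**The data.** Fix $O=(-R,R)^N$. We observe $Z$ on a collar around $D$, and on neighbourhoods of $2n$ translates of $O$ whose closures are disjoint from each other and from $\bar D$. For a rectangular region with growing sides, $n$ can be taken proportional to the volume. Translated back to $O$, each window gives a surface $Z^i$ and a kriged surface $x_i$. We keep the $n$ windows with the smallest $\|x_i\|_\infty$ and number them $1,\dots,n$. Write

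$$P_U^i=P_U^{O,x_i},\qquad A^i(v)=A_O(v)-\mathbb E_0^iA_O(v),\qquad \|v\|_n^2=\frac1n\sum_{i=1}^n\operatorname{Var}_0^iA_O(v).$$

Draw independent fair coins $\varepsilon_i\in\{0,1\}$, and put $\mathcal J=\{i:\varepsilon_i=0\}$ and $n'=\operatorname{Card}\mathcal J$. Below, $M$ is the constant of hypothesis (H3).

**First step.** Let $\delta=n^{-1/3}$ and $J=\lceil n^{1/3}\log n\rceil$. Let $\mathcal S_n$ be spanned by the indicators of the cells $[j\delta,(j+1)\delta)$, $-J\le j<J$. Let $\widehat V$ maximize

$$\frac1n\sum_{i=1}^n\left\{2\varepsilon_iA^i(U)(Z^i)-\log\mathbb E_0^ie^{A^i(U)}\right\}\tag{2.1}$$

over $U\in\mathcal S_n$ with $|U|\le M$. Put

$$\mathcal U=\{U\text{ Borel}:\ |U|\le M+1,\ \|U-\widehat V\|_n<n^{-0.33}\}.$$

**Second step.** Choose functions $S_i:C(\bar O)\to\mathbb R$, $i\in\mathcal J$, that minimize $s^2=\frac1{n'}\sum_{\mathcal J}\mathbb E^i_{\widehat V}S_i^2$ to within $1/n$, subject to

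$$\mathbb E^i_{\widehat V}S_i=0,\qquad \mathbb E^i_{\widehat V}|S_i|^3\le n^{0.45},\qquad \sup_{U\in\mathcal U}\Big|\theta_x(U)-\theta_x(\widehat V)-\frac1{n'}\sum_{\mathcal J}\mathbb E_U^iS_i\Big|\le n^{-0.505}.\tag{2.2}$$

Take $S_i=0$ if (2.2) cannot be met. Our estimate and its variance estimate are

$$\widehat\theta_x=\theta_x(\widehat V)+\frac1{n'}\sum_{\mathcal J}S_i(Z^i),\qquad \widehat\sigma_x^2=\frac1{n'}\sum_{\mathcal J}S_i(Z^i)^2.$$

We shall meet both inequalities in (2.2) with room to spare. The $S_i$ (before centring) and $U$ may therefore be restricted to countable dense families, which makes the choice measurable.

Conditioning on the outside of separated windows is the coding idea of Besag (1974). The second step is a one-step correction (Bickel *et al.*, 1993), chosen by minimizing a variance under a bias constraint as in Donoho (1994) and Javanmard and Montanari (2014). The difficulty is to prove that (2.2) can be met with $s$ bounded.

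## 3. Notations and Hypotheses

The letters $c,C$ denote positive constants, and $d_t$ is the distance from $t$ to $\partial D$. The law $\mathbb P$ of the field and the score $\psi$ satisfy the following hypotheses.

**(H1)** $\mathbb P$ is stationary. For every cube $\Lambda$, it has a strictly positive density $p_\Lambda$ with respect to $\mu$ on $\mathcal F_\Lambda$.

**(H2)** For all cubes $Q,Q'$ with $\bar Q\subset Q'$, the $\sigma$-fields $\mathcal F_Q$ and $\mathcal F_{Q^c}$ are independent given $\mathcal F_{Q'\setminus Q}$.

**(H3)** For $Q_0=(0,1)^N$, a known $M$, and all $B\in\mathcal F_{Q_0}$,

$$e^{-M}\mu(B\mid\mathcal F_{Q_0^c})\le\mathbb P(B\mid\mathcal F_{Q_0^c})\le e^M\mu(B\mid\mathcal F_{Q_0^c})\quad\text{a.s.}$$

**(H4)** $\psi$ is bounded, nondecreasing and Lipschitz, $\psi'$ has bounded variation, and $\psi(-\infty)<0<\psi(+\infty)$.

*Remarks on the assumptions:* (H2) is the Markov property. (H1) and (H3) correspond to the familiar requirement that a density be bounded away from zero and infinity, with $\mu$ in place of Lebesgue measure. (H4) holds for Huber's score. The following proposition describes the class exactly, up to the value of $M$.

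**Proposition 1.** *Under (H1)–(H3) there is a Borel function $V$ with $|V|\le M$ such that, for every domain $E$,*

$$\text{the law of }Z|_{\bar E}\text{ given }\mathcal F_{E^c}\text{ is }P_V^{E,m_E}.\tag{3.1}$$

*It is unique up to additive constants and Lebesgue null sets. Conversely, every bounded Borel function $V$ arises from at least one field satisfying (H1)–(H3) with $M=2\|V\|_\infty$.*

The robust predictor of the introduction is therefore $\theta_X$, where $\theta_x:=\theta_x(V)$. If $N=3$, let $\mathcal A=C(\bar D)$. If $N=2$, let $\mathcal A$ consist of the $x\in C(\bar D)$ that are not too flat along the boundary, in the sense that

$$\sup_{u\in\mathbb R}\big|\{t\in D:\ d_t+|x_t-u|\le\epsilon\}\big|=O(\epsilon^{5/4}),\qquad\epsilon\to0.$$

**Theorem 1.** *Assume (H1)–(H4), and let $R\ge R_0$, where $R_0$ depends only on $N$ and on the radius of $D$. Then, for every $x\in\mathcal A$,*

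$$\frac{\sqrt{n'}}{\widehat\sigma_x}\big(\widehat\theta_x-\theta_x\big)\xrightarrow{\mathcal D}\mathcal N(0,1)\qquad\text{and}\qquad\widehat\sigma_x+\widehat\sigma_x^{-1}=O_{\mathbb P}(1).\tag{3.2}$$

*In particular, $\widehat\theta_x-\theta_x=O_{\mathbb P}(n^{-1/2})$. For fixed $x$, this is uniform over any family of fields with the same $M$ in which $\sup_{Q_0}|Z|$ is tight. Moreover $X\in\mathcal A$ almost surely, and (3.2) holds at the observed regressor $x=X$.*

**Proof:** Condition on the field outside the $2n$ windows. This fixes $X$ and the $x_i$. By (3.1), the $Z^i$ are then independent with laws $P_V^i$.

By stationarity and Markov's inequality,

$$\mathbb P\big(\max_{i\le n}\|x_i\|_\infty>C_0\big)\le2\,\mathbb P\big(\sup_O|m_O|>C_0\big).$$

This is small for large $C_0$. It is uniformly small over a tight family, because the law of $Z-m_O$ is bounded by a multiple of that of $G_O$. So it suffices to prove (3.2) uniformly over $|V|\le M$ and over deterministic $x_i$ satisfying

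$$(1-\Delta)^2x_i=0\ \text{ in }O,\qquad\|x_i\|_\infty\le C_0.\tag{3.3}$$

The case $x=X$ then follows from Lemma 3 below and dominated convergence.

By Lemma 1, with probability tending to one, $V\in\mathcal U$ and $n'\ge n/3$. We work on this event, and condition also on the coins and on $(Z^i)_{i\notin\mathcal J}$. By (2.2),

$$\widehat\theta_x-\theta_x=\frac1{n'}\sum_{\mathcal J}\big(S_i(Z^i)-\mathbb E_V^iS_i\big)+O(n^{-0.505}).$$

The ratios $dP_V^i/dP_{\widehat V}^i$ lie between two positive constants. Hence Lemma 2 gives $\frac1{n'}\sum\mathbb E_V^iS_i^2\asymp1$, and (2.2) gives $\mathbb E_V^i|S_i|^3\le Cn^{0.45}$. Since $\mathbb E_{\widehat V}^iS_i=0$ and $\mathbb E_{\widehat V}^iS_i^2\le n^{0.3}$, the Cauchy–Schwarz inequality and (5.1) below give

$$\frac1{n'}\sum_{\mathcal J}(\mathbb E_V^iS_i)^2\le Cn^{0.3}\|V-\widehat V\|_n^2\le Cn^{-0.36}.$$

The average variance is thus of order one, and Lyapunov's ratio is $O(n^{-0.05})$. Finally, the inequality of von Bahr and Esseen (1965) gives

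$$\mathbb E\Big|\widehat\sigma_x^2-\frac1{n'}\sum_{\mathcal J}\mathbb E_V^iS_i^2\Big|^{3/2}\le Cn^{-3/2}\sum_{\mathcal J}\mathbb E_V^i|S_i|^3\le Cn^{-0.05}.$$

This proves (3.2), given the three lemmas that follow. □

Constants may depend on $N,D,R,M,\psi,x$ and $C_0$, but not on $n$, $V$, $\widehat V$ or the $x_i$.

**Lemma 1.** *Under (3.3), if the $Z^i$ are independent with laws $P_V^i$ and $|V|\le M$, then $\mathbb E\|\widehat V-V\|_n\le Cn^{-0.333}$.*

**Lemma 2.** *Assume (H4), (3.3), $R\ge R_0$, $x\in\mathcal A$ and $n'\ge n/3$. For $n$ large, the constraints (2.2) can be met, and the selected functions satisfy $c\le s\le C$.*

**Lemma 3.** *Under (H1), $X\in\mathcal A$ almost surely.*

## 4. Discussion

- *Comparison with the kernel estimate:* The bandwidth conditions of Attouch, Chouaf and Laksaci (2012) require $n\phi_x(h)\ge n^c$ and $nh^{2b}\phi_x(h)\to0$. Together they force $\phi_x(h)\ge h^C$ along the bandwidth sequence. Under (3.1), the values of the field at any $k$ distinct points have a bounded joint density. For a patch of the field in the uniform norm, therefore, $\phi_x(h)=O(h^k)$ for every $k$, and their theorem does not apply. Theorem 1 does not contradict the lower bounds for general functional regression. Conditional laws in overlapping holes must be compatible, and Proposition 1 shows how strong that constraint is.

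- *Some applications:* The interval $\widehat\theta_X\pm z_{1-\zeta/2}\,\widehat\sigma_X/\sqrt{n'}$, with $z_{1-\zeta/2}$ the normal quantile, covers $\theta_X$ with probability tending to $1-\zeta$. The next result concerns the whole missing surface. It applies to conditional simulation, prediction intervals and exceedance probabilities.

**Corollary 1.** *Assume (H1)–(H3), $R\ge R_0$ and $x\in\mathcal A$.*

*(a) The total variation distance between $P_{\widehat V}^{D,x}$ and $P_V^{D,x}$ is $O_{\mathbb P}(n^{-0.333})$.*

*(b) Let $\Phi$ be a bounded Borel function on $C(\bar D)$. The construction of Section 2, with $\mathbb E_U^{D,x}\Phi$ in place of $\theta_x(U)$, estimates $\mathbb E_V^{D,x}\Phi$ with error $O_{\mathbb P}(n^{-1/2})$.*

- *Limits of the result:* The Gaussian reference and the bound $M$ are taken as known. Rescaling allows any known mean, variance and range. We do not treat unknown reference parameters, unbounded $V$, smoother references or discrete observation. We make no claim of asymptotic efficiency or of computational tractability.

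## 5. Appendix

**Proof of results**

Fix a domain $E$. For potentials bounded by $M+1$, the laws $P_U^{E,x}$ have densities with respect to one another that lie between positive constants. Their $L^p$ norms and variances are therefore comparable. Put $L=dP_{U+v}^{E,x}/dP_U^{E,x}$ and $A^\circ=A_E(v)-\mathbb E_U^{E,x}A_E(v)$. Expanding $L=e^{A^\circ}/\mathbb E_U^{E,x}e^{A^\circ}$ gives

$$\|L-1\|_2^2+\|L-1-A^\circ\|_1\le C\operatorname{Var}_0^{E,x}A_E(v).\tag{5.1}$$

Let $\omega=1-K$. Near the origin, $\omega(t)\asymp|t|^2\log(1/|t|)$ if $N=2$, and $\omega(t)\asymp|t|$ if $N=3$. Put $\lambda(\tau)=\tau/\log(e/\tau)$ if $N=2$, and $\lambda(\tau)=\tau^3$ if $N=3$. Then $|\{\omega\le\tau\}|\asymp\lambda(\tau)$ for small $\tau$. With $\lambda_k=\lambda(1/k)$, it follows that for fixed $c,r>0$ and $\tau_0\in(0,1)$,

$$\int_{|t|\le r}e^{-ck\omega(t)}dt\asymp\lambda_k\asymp\int_0^{\tau_0}(1-\tau)^k\lambda(\tau)\frac{d\tau}\tau,\qquad k\ge1.\tag{5.2}$$

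Let $\gamma_\tau$ be the $\mathcal N(0,\tau)$ density and $\eta_k$ the orthonormal Hermite polynomials. For $\kappa>0$, expand $v=\sum_kv_k\eta_k(\cdot/\sqrt\kappa)$ and define

$$|v|_\kappa^2=\sum_{k\ge1}\lambda_kv_k^2.$$

Mehler's formula reads $\operatorname{Var}_{\gamma_{\kappa-\tau}}(\gamma_\tau*v)=\sum_{k\ge1}(1-\tau/\kappa)^kv_k^2$. So, with constants depending only on $N$ and $\tau_0$,

$$|v|_\kappa^2\asymp\int_0^{\tau_0\kappa}\operatorname{Var}_{\gamma_{\kappa-\tau}}(\gamma_\tau*v)\,\lambda(\tau/\kappa)\frac{d\tau}\tau.\tag{5.3}$$

We need five auxiliary lemmas, in which $v$ is always bounded and Borel. The first bounds the effect of $v$ on the hole. Put $\bar\sigma^2=\sup_t\operatorname{Var}G_D(t)$. We have $\bar\sigma^2<1$ because $K>0$.

**Lemma 4.** *Let $x\in\mathcal A$ and $\bar\sigma^2<\kappa<1$. Then*

$$\operatorname{Var}_0^{D,x}A_D(v)\le C|v|_\kappa^2,\qquad\inf_{y\in\mathbb R}\mathbb E_0^{D,x}|A_D(v)-y|\le C|v|_{1/2}.$$

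**Proof:** Let $G$ be any centred Gaussian field whose Cameron–Martin space is $H_D$ with an equivalent norm. Denote its covariance by $g$, its variances by $\sigma_t^2$ and its correlations by $\rho_{st}$. We claim that

$$\sup_t\sigma_t^2<\kappa<1\quad\Longrightarrow\quad\operatorname{Var}\int_Dv(x_t+G_t)\,dt\le C|v|_\kappa^2.\tag{5.4}$$

*Correlations.* Hardy's inequality gives $\int_D(h^2d^{-4}+|\nabla h|^2d^{-2})\le C\|h\|_H^2$ on $H_D$. Sobolev's inequality, rescaled to the ball $B(t,d_t/2)$, then gives $\sigma_t^2\le Cd_t^{4-N}$. Next,

$$\operatorname{Var}(G_t\mid G_s)\ge c\,h(t)^2/\|h\|_H^2\qquad\text{whenever }h\in H_D,\ h(s)=0.$$

If $|s-t|\ge d_t/4$, take for $h$ a bump of radius $d_t/4$ at $t$. This shows that $\sigma_t^2\asymp d_t^{4-N}$ and that $\rho_{st}^2\le1-c$.

Otherwise put $w=(s-t)/d_t$ and $h_1=\chi\cdot(K-K(\cdot-w)+\omega(w))$, where $\chi\in C_c^\infty(B(0,1))$ equals one on $B(0,1/4)$. Then $h_1(w)=0$, $h_1(0)=2\omega(w)$ and $\|h_1\|_H^2\le C\omega(w)$. Taking $h=h_1((\cdot-t)/d_t)$ gives $\rho_{st}^2\le1-c\,\omega(w)$.

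Hardy's inequality applied to $g(\cdot,t)$ gives $\int_D\rho_{st}^2d_s^{-N}ds\le C$. Together with (5.2), these bounds yield

$$\int_D|\rho_{st}|^kd_s^{-N}ds\le C\lambda_k+C(1-c)^{k-2}\le C\lambda_k,\qquad k\ge2.$$

Since $2|F_sF_t|\le F_t^2(d_t/d_s)^N+F_s^2(d_s/d_t)^N$, we obtain for bounded $F$ and $k\ge2$

$$\iint_{D^2}\rho_{st}^kF_sF_t\,ds\,dt\le C\lambda_k\int_DF_t^2d_t^N\,dt.$$

This also holds for $k=1$. In that case the left side is at most $C\sup(\int Fh/\sigma)^2$, the supremum being over the unit ball of $H_D$, and Hardy's inequality applies again.

Expanding each $v(x_t+G_t)$ in Hermite polynomials, we conclude that the variance in (5.4) is at most

$$C\int_Dd_t^N\,|v(x_t+\cdot)|_{\sigma_t^2}^2\,dt.$$

*Change of weight.* Choose $\tau_0\le1/2$ with $\kappa(1-\tau_0)>\sup\sigma_t^2$. For $\tau\le\tau_0\sigma_t^2$,

$$\gamma_{\sigma_t^2-\tau}\le\sqrt2\,\gamma_{\sigma_t^2},\qquad d_t^N\lambda(\tau/\sigma_t^2)\le C\lambda(\tau)\log(e/\sigma_t^2).$$

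By (5.3), the variance is therefore at most

$$C\int_0^{\tau_0\kappa}\inf_y\int(\gamma_\tau*v-y)^2q\,du\ \lambda(\tau)\frac{d\tau}\tau,\qquad q(u)=\int_D\log(e/\sigma_t^2)\,\gamma_{\sigma_t^2}(u-x_t)\,dt.$$

The function $q$ is bounded. For $N=3$ this follows from $\sigma_t\asymp d_t^{1/2}$. For $N=2$, use $\gamma_{\sigma_t^2}(u-x_t)\le C/(d_t+|u-x_t|)$ and split $D$ according to the dyadic size of this denominator. The logarithm lies in $L^{10}(D)$ and $x\in\mathcal A$, so Hölder's inequality gives

$$q(u)\le C+C\sum_{j\ge0}2^j\,(2^{-5j/4})^{9/10}\le C.$$

For $|u|\ge\|x\|_\infty+1$, the integrand defining $q$ is at most $Ce^{-u^2/(2\kappa(1-\tau_0))}$. Hence $q\le C\gamma_{\kappa-\tau}$ for all $\tau\le\tau_0\kappa$, and (5.3) proves (5.4).

*Conclusion.* The first assertion is (5.4) with $G=G_D$. For the second, write $G_D=\sum_i\zeta_ie_i$, with $(e_i)$ an orthonormal basis of $H_D$ and independent standard normal $\zeta_i$. By Dini's theorem, $\sum e_i^2$ converges uniformly on $\bar D$. Choose $\alpha\in(1/2,1)$ with $\alpha\bar\sigma^2<1/2$. Obtain $G$ by multiplying finitely many $\zeta_i$ by $\sqrt\alpha$, taking enough of them that $\sup\operatorname{Var}G_t<1/2$. Because $\alpha>1/2$, the law of $G_D$ has a square integrable density with respect to that of $G$. Now apply the Cauchy–Schwarz inequality and (5.4) with $\kappa=1/2$. □

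We next show that a single window is informative about $v$. Choose $r<1$ so small that $2\omega\le10^{-4}$ on $B(0,2r)$. Fix a cube $Q_*$ with closure in $B(0,r)$, and a smooth probability density $\varphi$ with compact support in $B(0,r)\setminus\bar Q_*$. Put

$$Y=\int\varphi(t)Z_t\,dt,\qquad\mathcal O=\mathcal F_{\bar O\setminus Q_*}.$$

**Lemma 5.** *Let $0<\kappa<1$ and $0\le a<1/\kappa-1$. If $R$ exceeds a number depending only on $N,\kappa,a$, then under (3.3), for each $i$,*

$$\mathbb E_0^i\Big[e^{-aY^2/2}\operatorname{Var}_0^i\big(A_{Q_*}(v)\mid\mathcal O\big)\Big]\ge c\,|v|_\kappa^2.$$

**Proof:** We may suppose $a>0$. Let $B$ be the closed unit ball. Write $f=f_1+f_2$, where

$$f_2(\xi)=s_Tf(\xi)(1+|\xi/T|^2)^{-2}$$

and $s_T$ is chosen so that $\int f_1=\kappa$. As $T\to\infty$ we have $s_T\to1-\kappa$, so $f_1\asymp f$ for large $T$. By dominated convergence,

$$\int|\widehat\varphi|^2\Big(f_1+\frac{f_1^2}{f_2}\Big)\longrightarrow\frac\kappa{1-\kappa}\int|\widehat\varphi|^2f<\frac1a.\tag{5.5}$$

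Fix a large $T$ for which the left side is below $1/a$. Let $K_1,K_2$ be the covariances of $f_1,f_2$. Let $\widetilde Z$, with law $\widetilde\mu$, be the centred stationary Gaussian field with covariance $K_1$.

*Comparison with $\widetilde\mu$.* The covariance $K_O$ of $m_O$ has Cameron–Martin space $H_O^\perp$. Let $\chi_R\in C_c^\infty(O)$ be a dilate of a fixed cutoff, equal to one on $O/2$. For $h\in H_O^\perp$,

$$h(t)=\langle h,(1-\chi_R)K(\cdot-t)\rangle_H.$$

All derivatives of $K$ decay exponentially, so $\|h\|_{H^4(B)}\le o(1)\|h\|_H$ as $R\to\infty$. The Cameron–Martin space of $K_2$ on $B$ is $H^4(B)$. Hence, given $\epsilon>0$, we have $K_O\le\epsilon K_2$ as kernels on $B$ for large $R$.

It follows that on $B$ the field $x_i+G_O$ has the law of $\widetilde Z+x_i+\widetilde G$. Here $\widetilde G$ is an independent centred Gaussian field with covariance $K_2-K_O$, which lies between $(1-\epsilon)K_2$ and $K_2$. Let $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ be the Cameron–Martin norms of $\widetilde Z$ and $\widetilde G$ on $B$. Since $\int|\xi|^4f_2<\infty$, we have $\mathbb E\|\widetilde G\|_{(1)}^2<\infty$. By (3.3) and interior elliptic regularity, $\|x_i\|_{(2)}\le C$.

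On $\mathcal F_B$, the density of $P_0^i$ with respect to $\widetilde\mu$ is thus

$$\pi(z)=\mathbb E\exp\Big(\langle z,x_i+\widetilde G\rangle_{(1)}-\tfrac12\|x_i+\widetilde G\|_{(1)}^2\Big).$$

For $h\in H^4(B)$, use the Cameron–Martin formula to replace $x_i+\widetilde G$ by $h+\widetilde G$, and then apply Jensen's inequality. Almost surely,

$$\log\pi(z)\ge\langle z,h\rangle_{(1)}-\tfrac12\|h\|_{(1)}^2-\tfrac12\|h-x_i\|_{(2)}^2-\tfrac12\mathbb E\|\widetilde G\|_{(1)}^2.$$

Take $h=yK_1*\varphi$ with $y$ rational. Then

$$\langle z,h\rangle_{(1)}=yY,\qquad\|h\|_{(1)}^2=y^2\int|\widehat\varphi|^2f_1,\qquad\|h\|_{(2)}^2\le\frac{y^2}{1-\epsilon}\int|\widehat\varphi|^2\frac{f_1^2}{f_2}.$$

For $\epsilon$ small, (5.5) gives $\log\pi\ge yY-y^2/(2a)-C$. Optimizing in $y$, we get $\pi\ge c\,e^{aY^2/2}$.

Since $\mathbb E_0^i[A_{Q_*}(v)\mid\mathcal O]$ is $\mathcal F_{B\setminus Q_*}$-measurable, the left side of the lemma is at least

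$$c\,\mathbb E_{\widetilde\mu}\operatorname{Var}_{\widetilde\mu}\big(A_{Q_*}(v)\mid\mathcal F_{Q_*^c}\big).$$

*The stationary bound.* Work under $\widetilde\mu$, and put $I_k(E)=\int_E\eta_k(Z_t/\sqrt\kappa)\,dt$. Conditioning on $\mathcal F_{Q_*^c}$ preserves each Wiener chaos. The last expectation therefore equals $\sum_{k\ge1}v_k^2\alpha_k^2$, where

$$\alpha_k=\big\|I_k(Q_*)-\mathbb E[I_k(Q_*)\mid\mathcal F_{Q_*^c}]\big\|_2.$$

Because $f_1\asymp f$, the correlation $\rho=K_1/\kappa$ satisfies $1-\rho\asymp\omega$ and $1+\rho\ge c$. By (5.2), $\|I_k(E)\|_2^2\le C|E|\lambda_k$ for $E\subset Q_*$, and $\|I_k(Q_*)\|_2^2\ge c\lambda_k$ for large $k$. Choose a compact $E\subset Q_*$ so large that $\|I_k(Q_*\setminus E)\|_2\le\frac12\|I_k(Q_*)\|_2$ for large $k$.

For $t\in E$, a bump function in $Q_*$ shows that $\operatorname{Var}(Z_t\mid\mathcal F_{Q_*^c})\ge c$. By Mehler's formula, $\|\mathbb E[I_k(E)\mid\mathcal F_{Q_*^c}]\|_2$ then decays exponentially in $k$. Hence $\alpha_k^2\ge c\lambda_k$ for large $k$.

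Finally, no $\alpha_k$ vanishes. If one did, $I_k(Q_*)$ would be invariant under $z\mapsto z+yh$ for a nonzero bump $h\ge0$ in $Q_*$. But $I_k(Q_*)(z+yh)$ is a polynomial of degree $k$ in $y$. □

**Choice of $R_0$.** From now on we fix $\kappa\in(\max(\bar\sigma^2,0.9),1)$. We take $R_0\ge2$ such that Lemma 5 applies to both pairs $(\kappa,0)$ and $(1/2,4/5)$.

The next lemma is an averaging estimate in the spirit of Davie (2007) and Lê (2020). Let $Q\subseteq O$ be a cube, and work under $P_0^i$. Cut $Q$ into $2^{jN}$ equal cubes $Q'$, and let $d_j(t)$ be the distance from $t$ to the union of their boundaries. The spaces $H_{Q'}$ are orthogonal, so the corresponding components $G_{Q'}$ of the field are independent. Put

$$G^j=\sum_{Q'}G_{Q'},\qquad m^j=Z-G^j,\qquad\tau_j(t)=\operatorname{Var}G_t^j.$$

A bump function shows that $\tau_j(t)\ge c\,d_j(t)^{4-N}$.

**Lemma 6.** *Let $p\ge2$ and $0\le\alpha<1$, and let $W$ be bounded and $\mathcal F_{\bar O\setminus Q}$-measurable. Suppose that*

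$$\big\|W\,(\gamma_{\tau_j(t)}*v)(m_t^j)\big\|_p\le\beta\,d_j(t)^{-\alpha}$$

*for all $j\ge0$ and almost all $t\in Q$. Then $\|WA_Q(v)\|_p\le C\beta$.*

**Proof:** The $\sigma$-fields $\mathcal G_j=\sigma(m^j)$ increase. They generate the whole field, since $\tau_j\to0$. Also $\mathbb E[v(Z_t)\mid\mathcal G_j]=(\gamma_{\tau_j(t)}*v)(m_t^j)$. In particular, $\|W\mathbb E[A_Q(v)\mid\mathcal G_0]\|_p\le C\beta$.

For a cube $Q'$ of level $j$, consider

$$W\big(\mathbb E[A_{Q'}(v)\mid\mathcal G_{j+1}]-\mathbb E[A_{Q'}(v)\mid\mathcal G_j]\big).$$

Its $L^p$ norm is at most $C\beta2^{-j(N-\alpha)}$, because $\alpha<1$. It is a function of $m^j$ and $G_{Q'}$, so these variables are independent and centred given $\mathcal G_j$. By the inequalities of Burkholder and Minkowski, their sum has norm at most $C\beta2^{-j(N/2-\alpha)}$. This is summable in $j$. □

**Lemma 7.** *Let $W=e^{-Y^2/5}$. Under (3.3), if $|v|\le4M+2$ and $\int v\gamma_\kappa=0$, then*

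$$\|WA_{Q_*}(v)\|_{L^{200}(P_0^i)}\le C|v|_\kappa^{5/9}.$$

**Proof:** Let $\tau\le0.2$ and $w=\gamma_{\tau/2}*v$. Since $e^{-k\tau/2}\lambda(\tau)\le C\lambda_k$, Mehler's formula gives $\int w^2\gamma_{\kappa-\tau/2}\le C|v|_\kappa^2/\lambda(\tau)$. A Gaussian integration gives

$$\int\frac{\gamma_{\tau/2}(u-y)^2}{\gamma_{\kappa-\tau/2}(y)}\,dy\le C\tau^{-1/2}e^{2u^2/(4\kappa-3\tau)}\le C\tau^{-1/2}e^{2u^2/3}.$$

By the Cauchy–Schwarz inequality,

$$|\gamma_\tau*v(u)|\le C|v|_\kappa\,\lambda(\tau)^{-1/2}\tau^{-1/4}e^{u^2/3}.$$

Take $Q=Q_*$ in the construction above. The variable $Z_t-Y$ has variance at most $10^{-4}$, and it is the sum of the independent terms $G_t^j$ and $m_t^j-Y$. So both terms have variance at most $10^{-4}$.

For $\tau=\tau_j(t)$ we have $\lambda(\tau)^{-1/2}\tau^{-1/4}\le Cd_j(t)^{-7/4}$ in both dimensions. Interpolating with the bound $|\gamma_\tau*v|\le C$ gives

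$$|\gamma_{\tau_j(t)}*v(u)|\le C|v|_\kappa^{5/9}\,d_j(t)^{-35/36}\,e^{5u^2/27}.$$

Now $5u^2/27-Y^2/5\le\frac52(u-Y)^2$. The Gaussian variable $m_t^j-Y$ has mean at most $2C_0$ in absolute value, so $\mathbb E\exp(500(m_t^j-Y)^2)\le C$. Lemma 6 applies with $p=200$ and $\alpha=35/36$. □

**Lemma 8.** *Assume (H4), and let $x\in C(\bar D)$. For each $U$ with $|U|\le M$ there is a linear form $\ell$ such that:*

*(i) $|\ell(v)|\le C\inf_y\mathbb E_0^{D,x}|A_D(v)-y|$;*

*(ii) $|\theta_x(U+v)-\theta_x(U)-\ell(v)|\le C\operatorname{Var}_0^{D,x}A_D(v)$ whenever $|U+v|\le M+1$;*

*(iii) $\ell(v_*)\ge c$ for a bounded function $v_*$ that does not depend on $U$.*

**Proof:** We drop the superscripts $D,x$. For potentials bounded by $M+1$, the density of $Z_0$ is within constant factors of a fixed Gaussian density. Put $\Psi_U(\theta)=\mathbb E_U\psi(Z_0-\theta)$. By (H4), $-\Psi_U'(\theta)=\mathbb E_U\psi'(Z_0-\theta)$ is Lipschitz and is bounded away from zero on compact sets, uniformly in $U$. The zeros $\theta_x(U)$ are unique and lie in a fixed interval $[-\bar\theta,\bar\theta]$. With $\theta=\theta_x(U)$, set

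$$\ell(v)=\mathbb E_U[\psi(Z_0-\theta)A_D(v)]\big/|\Psi_U'(\theta)|.$$

Then (i) holds because $\Psi_U(\theta)=0$.

Let $\epsilon^2=\operatorname{Var}_0A_D(v)$ and $\theta'=\theta_x(U+v)$. By (5.1),

$$\Psi_{U+v}(\theta)=|\Psi_U'(\theta)|\,\ell(v)+O(\epsilon^2),\qquad\sup|\Psi_{U+v}'-\Psi_U'|\le C\epsilon.$$

Hence $|\theta'-\theta|\le C\epsilon$ and $0=\Psi_{U+v}(\theta)+(\theta'-\theta)\Psi_U'(\theta)+O(\epsilon^2)$. This is (ii).

For (iii), we first show that $g(t)=\operatorname{Cov}(G_D(0),G_D(t))$ is positive in $D$. This function is radial and lies in $H_D$, and $w=(1-\Delta)g$ solves $(1-\Delta)w=c\,\delta_0$ in $D$. Thus $w=c\,k+c'\iota$ for some real $c'$. Here $k$ is the positive decreasing fundamental solution of $1-\Delta$, and $\iota$ is the positive increasing regular radial solution. The ratio $w/\iota$ is strictly decreasing in $|t|$, and $\int_Dw\iota=0$. So, for each radius $\varrho$ smaller than that of $D$, Green's formula gives

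$$0<\int_{|t|<\varrho}w\iota=-|\mathbb S^{N-1}|\,\varrho^{N-1}\iota(\varrho)^2\,(g/\iota)'(\varrho).$$

Since $g=0$ on $\partial D$, it follows that $g>0$ in $D$.

Let $c\le dP_U/dP_0\le C$, and put $\psi_*=(c\psi^+-C\psi^-)(\cdot-\bar\theta)$. For $v\ge0$, the numerator of $\ell(v)$ is at least $\mathbb E_0[\psi_*(Z_0)A_D(v)]$. For $v(u)=e^{yu}$ this quantity equals

$$\int_De^{yx_t+y^2\sigma_t^2/2}\,\mathbb E_0\psi_*(Z_0+yg(t))\,dt,\qquad\sigma_t^2=\operatorname{Var}G_D(t).$$

As $y\to\infty$, the integral is dominated by the compact set $\{\sigma_t^2\ge\bar\sigma^2/2\}\subset D$. On that set the expectation tends uniformly to $\psi_*(+\infty)>0$. So the integral is positive for some $y$, and a high enough truncation of $e^{yu}$ serves as $v_*$. □

**Proof: (Proposition 1)** Identities in the direct part hold $\mu$-almost surely.

*A local cocycle.* Let $\bar Q\subset Q'\subset\Lambda$ be cubes. The Markov properties of $\mathbb P$ and $\mu$ give $p_\Lambda/p_{\Lambda\setminus Q}=p_{Q'}/p_{Q'\setminus Q}$. Hence, for $h\in C_c^\infty$,

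$$b_h(z)=\log p_\Lambda(z+h)-\log p_\Lambda(z)$$

does not depend on the cube $\Lambda\supset\operatorname{supp}h$. It is covariant under translations, and

$$b_{h+h'}(z)=b_h(z)+b_{h'}(z+h).\tag{5.6}$$

By (5.6) and a partition of unity, $b_h$ is $\mathcal F_E$-measurable for every open $E\supset\operatorname{supp}h$. In particular, $b_{h+h'}=b_h+b_{h'}$ when the supports are disjoint. By (H3), $|b_h|\le2M$ if $\operatorname{supp}h\subset Q_0$.

*A volume bound.* Let $Q_1,\dots,Q_l$ be cubes with disjoint closures, and let $B_j\in\mathcal F_{Q_j}$ have positive measure. We claim that $\mu(\bigcap B_j)>0$. By the Gaussian zero–one law, the translates of $B_j$ by a countable subgroup of $C_c^\infty$ that is dense in $H$ cover almost all paths. So $\mu(\bigcap(B_j+g_j))>0$ for some $g_j\in C_c^\infty$. Choose $g\in C_c^\infty$ equal to $g_j$ on each $Q_j$. The last intersection is then $(\bigcap B_j)+g$, and the claim follows from the Cameron–Martin theorem.

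Suppose that $h$ is supported in a cube of side $1/k$ and that $\mu(b_h>y)>0$. Place $k^N$ translates $h_j$ of $h$ in the cubes of side $1/k$ that tile $Q_0$. Applying the claim to slightly smaller cubes, we find that $b_{\sum h_j}=\sum b_{h_j}>k^Ny$ with positive probability. The same argument applies to $-b_h$. Hence

$$|b_h|\le2Mk^{-N}.\tag{5.7}$$

By (5.6) and ever finer partitions of unity, $|b_h|\le C|\operatorname{supp}h|$ for all $h\in C_c^\infty$.

*An additive functional.* We use the supremum device of Gottschalk and Hedlund (1955). For a box $B$, put

$$a_B=-\operatorname*{ess\,sup}_{h\in C_c^\infty(B)}b_h.$$

This variable is $\mathcal F_B$-measurable and $|a_B|\le C|B|$. By (5.6),

$$a_B(z+h)-a_B(z)=b_h(z),\qquad h\in C_c^\infty(B).\tag{5.8}$$

Let a hyperplane cut $B$ into boxes $B_1$ and $B_2$. Every $h\in C_c^\infty(B)$ can be written as $h_1+h_2+h_3$, with $h_1\in C_c^\infty(B_1)$, $h_2\in C_c^\infty(B_2)$ and $|\operatorname{supp}h_3|$ arbitrarily small. Therefore $a_B=a_{B_1}+a_{B_2}$.

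*Its density.* By (5.7), $a^k=k^Na_{(0,1/k)^N}$ takes values in $[-2M,0]$. Let $a$ be a weak limit point of $(a^k)$ in $L^2(\mu)$. It is measurable with respect to the field on every neighbourhood of the origin.

For a decreasing family of Gaussian spaces, the intersection of the completed $\sigma$-fields is generated by the intersection of the spaces (see Rozanov, 1982). Here that intersection corresponds to the distributions in $H^{-2}$ supported at the origin. For $N=2,3$ these are the multiples of $\delta_0$. Hence $a=V(Z_0)$, with $-2M\le V\le0$.

By additivity, $\int_Ba^k(Z_{t+\cdot})\,dt$ is an average of variables $a_{B'}$, where the faces of the box $B'$ are within $1/k$ of those of $B$. It therefore differs from $a_B$ by $O(1/k)$. Passing to the weak limit gives $a_B=A_B(V)$.

Now let $E$ be a domain with $\bar E\subset\Lambda$. By (5.8), $p_\Lambda e^{-A_E(V)}$ is invariant under shifts by $C_c^\infty(E)$, which is dense in $H_E$. It is thus a function of $m_E$. This gives (3.1) conditionally on $\mathcal F_{\Lambda\setminus E}$, and we let $\Lambda$ increase to $\mathbb R^N$. Adding $M$ to $V$ gives $|V|\le M$.

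If $V'$ also satisfies (3.1), then $A_O(V-V')$ is conditionally constant. Lemma 5 gives $|V-V'|_\kappa=0$, which is the stated uniqueness.

*The converse.* Let $\Lambda_j=(-j,j)^N$ and $dP_j\propto e^{A_{\Lambda_j}(V)}d\mu$. Let $\bar P_j$ be the average of the translates of $P_j$ over $\Lambda_j/2$. For each domain $E$, the law $\bar P_j$ satisfies (3.1) when $j$ is large.

The covariance operator of $\mu$ on $L^2(\Lambda_j)$ has norm at most $\|K\|_{L^1}$ and trace $|\Lambda_j|$. So $\mathbb E_\mu\exp(c\int_{\Lambda_j}Z^2)\le e^{C|\Lambda_j|}$ for a small $c$. Since $dP_j/d\mu\le e^{C|\Lambda_j|}$, Jensen's inequality gives $\mathbb E_{P_j}\int_{\Lambda_j}Z^2\le C|\Lambda_j|$. Consequently, for each cube $E$, the variable $\|Z\|_{L^2(E)}$ is tight under $(\bar P_j)$. By (3.1), so is $\|m_E\|_{L^2(E)}$.

Let $\Lambda$ be a cube with $\bar\Lambda\subset E$. By interior regularity, $m_E$ agrees on $\Lambda$ with an element of $H_E$ of norm at most $C\|m_E\|_{L^2(E)}$. By the Cameron–Martin formula, every law satisfying (3.1) in $E$, and also $\mu$, is equivalent on $\mathcal F_\Lambda$ to the law of $G_E$. The same formula and tightness show that the densities of the $\bar P_j$ on $\mathcal F_\Lambda$ are uniformly integrable.

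By the Dunford–Pettis theorem and a diagonal argument, a subsequence converges on all local events to a stationary law. The kernels in (3.1) are local, so this law satisfies (3.1). Hypotheses (H1)–(H3) follow. □

**Proof: (Lemma 1)** Let $V_n\in\mathcal S_n$ equal the average of $V$ on each cell. Write $V-V_n=v_1+v_2$, where $v_2$ is the part of $V$ outside the cells. Gaussian tails give $\|v_2\|_n=O(1/n)$.

The function $v_1$ has a primitive bounded by $2M\delta$, so $|\gamma_\tau*v_1|\le C\min(1,\delta\tau^{-1/2})$. Apply Lemma 6 with $Q=O$, $W=1$, $p=2$ and $\alpha=0.999$, using $\tau_j\ge c\,d_j^2$. We obtain

$$\|V-V_n\|_n\le C\delta^{0.999}=Cn^{-0.333}.$$

Put $\nu(v)=\frac1n\sum_i\{2\varepsilon_iA^i(v)(Z^i)-\mathbb E_V^iA^i(v)\}$. This is linear in $v$ and centred, and $\mathbb E\nu(v)^2\le C\|v\|_n^2/n$. Let $\nu^*$ be its norm on $(\mathcal S_n,\|\cdot\|_n)$. Summing over an orthonormal basis gives $\mathbb E\nu^{*2}\le CJ/n$.

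Up to a term that does not depend on $U$, criterion (2.1) equals

$$\nu(U)-\frac1n\sum_i\mathbb E_V^i\log\frac{dP_V^i}{dP_U^i}.$$

By Taylor's formula and the comparability of variances, the last average is of the exact order $\|U-V\|_n^2$. Comparing $\widehat V$ with $V_n$ gives

$$c\|\widehat V-V\|_n^2\le C\|V_n-V\|_n^2+\nu^*\|\widehat V-V_n\|_n.$$

Hence $\|\widehat V-V\|_n\le C(\|V_n-V\|_n+\nu^*)$, and the lemma follows. □

**Proof: (Lemma 2)** Let $\ell$ be the form of Lemma 8 at $\widehat V$. For each $i$, unmarked expectations and norms refer to $P_{\widehat V}^i$. Put $W=e^{-Y^2/5}$ and

$$\bar A(v)=A_{Q_*}(v)-\mathbb E[A_{Q_*}(v)\mid\mathcal O].$$

*Construction.* Lemma 8(i), Lemma 4, and Lemma 5 for the pair $(1/2,4/5)$ give

$$|\ell(v)|\le C|v|_{1/2}\le C\|W\bar A(v)\|_2.$$

By the Riesz theorem there is $T_i$ with $\|T_i\|_2\le C$ and $\ell(v)=\mathbb E[T_iW\bar A(v)]$ for all bounded $v$. Let $T_i'=T_i\mathbf 1\{|T_i|\le n^{0.4}\}$, and define

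$$S_i=W\big(T_i'-\mathbb E[T_i'\mid\mathcal O]\big).$$

Then $\mathbb E[S_i\mid\mathcal O]=0$, $\mathbb ES_i^2\le C$ and $\mathbb E|S_i|^3\le Cn^{0.4}$.

*Bias.* Let $U\in\mathcal U$, $v=U-\widehat V$ and $e_i^2=\operatorname{Var}_0^iA_O(v)$. Since $e_i^2\ge\mathbb E_0^i\operatorname{Var}_0^i(A_{Q_*}(v)\mid\mathcal O)$, Lemma 5 for the pair $(\kappa,0)$ gives $|v|_\kappa\le Ce_i$ for every $i$. Hence

$$|v|_\kappa\le C\|v\|_n\le Cn^{-0.33}.\tag{5.9}$$

By Lemmas 8(ii) and 4,

$$\theta_x(U)-\theta_x(\widehat V)=\ell(v)+O(n^{-0.66}).\tag{5.10}$$

Subtracting a constant from $v$ does not change $\bar A=\bar A(v)$, and $W$ is $\mathcal O$-measurable. So Lemma 7 and (5.9) give $\|W\bar A\|_{200}\le Cn^{-11/60}$. Because $\mathbb E[\bar A\mid\mathcal O]=0$,

$$|\ell(v)-\mathbb E[S_i\bar A]|\le\|T_i-T_i'\|_{200/199}\,\|W\bar A\|_{200}\le Cn^{-0.396-11/60}.\tag{5.11}$$

Let $L=dP_U^i/dP_{\widehat V}^i$. The variable $Le^{-\bar A}$ is $\mathcal O$-measurable, so $\mathbb E_U^iS_i=\mathbb E[S_iL(1-e^{-\bar A})]$. Moreover,

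$$|L(1-e^{-\bar A})-\bar A|\le C|\bar A|\,F,\qquad F=|\bar A|+|L-1|.$$

The variable $F$ is bounded, and $\|F\|_2\le Ce_i$ by (5.1) and the comparability of variances. Hence $\|F\|_{200/99}\le Ce_i^{0.99}$. Hölder's inequality gives

$$|\mathbb E_U^iS_i-\mathbb E[S_i\bar A]|\le C\|S_i/W\|_2\,\|W\bar A\|_{200}\,\|F\|_{200/99}\le Cn^{-11/60}e_i^{0.99}.\tag{5.12}$$

Since $n'\ge n/3$, Jensen's inequality bounds the average of $e_i^{0.99}$ over $\mathcal J$ by $Cn^{-0.3267}$. As $11/60+0.3267>0.51$, the bounds (5.10)–(5.12) show that the supremum in (2.2) is $O(n^{-0.51})$. So (2.2) can be met for large $n$, and the selected functions have $s\le C$.

*Lower bound.* Let $(S_i)$ be any solution of (2.2), and take $U=\widehat V+n^{-0.4}v_*$. This function lies in $\mathcal U$ for large $n$. By Lemma 8(ii), (iii) and (2.2),

$$\frac1{n'}\sum_{\mathcal J}\mathbb E_U^iS_i\ge cn^{-0.4}.$$

On the other hand, $|L-1|\le Cn^{-0.4}$ and $\mathbb ES_i=0$, so the same average is at most $Cn^{-0.4}s$. Thus $s\ge c$. □

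**Proof: (Lemma 3)** Only $N=2$ needs proof, and by (H1) we may work under $\mu$. Let $\Sigma(\epsilon)$ be the supremum in the definition of $\mathcal A$, for $x=X$. Then

$$\Sigma(\epsilon)^2\le\big|\{(s,t)\in D^2:\ d_s,d_t\le\epsilon,\ |X_s-X_t|\le2\epsilon\}\big|.$$

We have $X=Z-G_D$, and the proof of Lemma 4 showed that $\operatorname{Var}G_D(t)\le Cd_t^2$. So for $d_s,d_t\le\epsilon$, the Gaussian variable $X_s-X_t$ has standard deviation at least $c|s-t|-C\epsilon$. Hence, for $\epsilon\le1/2$,

$$\mathbb E\,\Sigma(\epsilon)^2\le C\iint_{d_s,d_t\le\epsilon}\frac{\epsilon\,ds\,dt}{\epsilon+|s-t|}\le C\epsilon^3\log(1/\epsilon).$$

Therefore $\sum_j2^{5j/2}\Sigma(2^{-j})^2<\infty$ almost surely. Since $\Sigma$ is monotone, $X\in\mathcal A$. □

**Proof: (Corollary 1)** Reduce to (3.3) as in the proof of Theorem 1. By (5.1) and Lemmas 4 and 5, the distance in (a) is at most $C|\widehat V-V|_\kappa\le C\|\widehat V-V\|_n$. Lemma 1 then gives (a).

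For (b), put $\ell(v)=\operatorname{Cov}_{\widehat V}^{D,x}(\Phi,A_D(v))$. This form satisfies (i) of Lemma 8, and it satisfies (ii) by (5.1). These are the only parts of that lemma used to meet (2.2) with $s\le C$. On the event that $V\in\mathcal U$ and $n'\ge n/3$, the estimate thus has conditional bias at most $n^{-0.505}$ and conditional variance $O(1/n)$. □
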